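# A periodicity theorem for 2D unconstrained guillotine cutting and an exact algorithm for sheets of any size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilmore and Gomory showed in 1966 that the one-dimensional knapsack function is eventually periodic. We prove the corresponding theorem for unconstrained 2D guillotine cutting with integer data. It gives an exact algorithm which, after preprocessing the items, solves any sheet in a constant number of arithmetic operations. If no item side exceeds $\Delta$ and no profit exceeds $p$, the preprocessing takes $p^{O(1)}\Delta^{O(\log\Delta)}$ operations. It can also be bounded by a much larger function of $\Delta$ alone. For unweighted instances the bound is $\Delta^{O(\log\Delta)}$, and under the Exponential Time Hypothesis this exponent is optimal up to a constant factor. The analysis also shows that the profit lost by the dynamic programming-based heuristic of Song et al. is bounded independently of the sheet size.

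*Keywords:* 2D cutting; Dynamic programming; Knapsack function; Periodicity; Worst case analysis

## 1. Introduction

Glass, board and sheet metal are usually divided by machines that cut from one edge to the opposite edge. The best way to divide a sheet can be found by dynamic programming, but the work grows with the sheet even when the list of products stays the same. In one dimension this growth is avoidable, because beyond a certain stock length the optimal solutions repeat. This paper shows that the same is true in two dimensions.

An instance of the unconstrained 2D cutting problem (U_2DCP) consists of a sheet of length $L$ and width $W$, and of $m$ item types. Type $i$ has length $l_i$, width $w_i$ and profit $p_i$. Lengths are horizontal and widths are vertical. We seek a cutting pattern of maximum total profit under the following conventions:

- Every cut is a guillotine cut, and any number of stages may be used.
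- Each type may be used any number of times.
- Items are not rotated. Rotation can be modelled by listing both orientations.
- All data are positive integers, so cuts can be made at integer positions.

We write $z(x,y)$ for the optimal profit on a sheet $(x,y)$. An instance is *unweighted* if $p_i=l_iw_i$ for all $i$.

Let $\Delta=\max\{2,l_1,\dots,l_m,w_1,\dots,w_m\}$. Of two types with the same size only the more profitable is needed, so we assume that the sizes are distinct and $m\le\Delta^2$. Number the types so that type 1 has the largest profit per unit area, and write
$$a=l_1,\qquad b=w_1,\qquad \frac{p_1}{ab}=\frac PD\quad\text{in lowest terms}.$$
Thus $P\le p_1$, and $P=D=1$ for unweighted instances. Finally, put
$$Q=\Delta^{1+\min\{m,\ \lfloor 2\log_2(2\Delta)\rfloor\}},$$
and note that $Q\ge\Delta^2$.

### 1.1. Literature review

Gilmore and Gomory (1966) gave the basic recursion for $z$, which takes $O(LW(L+W))$ operations. Herz (1972), Beasley (1985), Cintra et al. (2008) and Russo et al. (2014) reduced the number of cuts and sub-rectangles to be examined. The running time bounds of these methods still grow polynomially with $L$ and $W$, and hence exponentially with the number of their digits. Iori et al. (2021) survey exact methods.

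Song et al. (2010) studied a faster heuristic, DPH, based on the recursion of Cui (2007). It searches only the patterns in which each step releases an item with two cuts, and they call the remaining patterns *intricate*. They state a worst case ratio of $6/7$, which we do not use. They also identify the ratio of sheet size to item size as a main cause of long running times, and suggest merging small items beforehand. This raises the question of whether the dependence on the sheet can be removed with no loss of profit.

In one dimension the answer is known. Gilmore and Gomory (1966) proved that the knapsack function is eventually periodic, and the unbounded knapsack problem can be solved in a number of operations polynomial in the largest item size (see Axiotis and Tzamos, 2019).

In two dimensions there are results for special item sets. Barnes (1979) determined the best packing of a large sheet by one rotatable rectangle, without the guillotine restriction. Tarnowski et al. (1994) solved the guillotine version of that problem in polynomial time. Arslanov et al. (2008) treated two families of items, one with a common length and one with a common width.

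For arbitrary item sets, the closest results concern cutting *without waste*. The rectangles that can be tiled have a finite basis (de Bruijn and Klarner, 1975), and the large ones are characterized by divisibility conditions (Barnes, 1982; Reid, 2008). San Pietro et al. (2026) treat guillotine tilings, and our Theorem 7(c) adapts a prime-by-prime argument of the kind that they use. These results do not determine the optimum when waste is unavoidable or when items have profits. We know of no earlier periodicity theorem for the general function $z$.

### 1.2. Contributions

Our main result (Theorem 9) is the following. Let
$$T=48P^4Q^{11}.$$
For every width $y$ there is a positive integer $q(y)\le Q$ such that
$$z(x+q(y),y)=z(x,y)+z(q(y),y)\qquad\text{for all }x\ge T. \tag{1}$$
The same holds with length and width interchanged. The threshold $T$ does not depend on $y$. It can also be replaced by a much larger number that depends on $\Delta$ only.

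The theorem gives a closed formula for $z$ on large sheets (Theorem 2). It also gives an exact algorithm with $O(T^3)$ preprocessing operations and $O(1)$ arithmetic operations per sheet (Theorem 3). The preprocessing is polynomial in $\Delta$ and $P$ for fixed $m$, and it is $\Delta^{O(\log\Delta)}$ for unweighted instances.

The order $\log\Delta$ of this exponent is best possible. Some unweighted instances require period and threshold $\Delta^{\Omega(\log\Delta)}$ (Theorem 12). Under the Exponential Time Hypothesis, no exact algorithm for unweighted instances runs in time $\Delta^{o(\log\Delta)}$ times a polynomial in the input length (Theorem 13).

We also show that DPH loses at most $2\Delta^4P^2/D$ units of profit on any sheet (Theorem 10).

The one-dimensional proof exchanges a set of items for copies of the best item, and it relies on the items having bounded length. In two dimensions the objects to be exchanged are strips, and an intricate strip has no evident bound on its length. Our main tool is a lower bound which shows that the losses forced by the length and by the width of a sheet add up, apart from a bounded correction.

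The constants in our bounds are large, and we claim no improvement on benchmark instances.

### 1.3. Outline

Section 2 describes the algorithm in terms of a threshold. Section 3 proves that the threshold exists, bounds it, and analyzes DPH. Section 4 gives the lower bounds, and Section 5 concludes.

## 2. An exact algorithm for sheets of any size

Section 2.1 introduces the strips from which large patterns are built. Section 2.2 states the periodic recursion, and Section 2.3 lists the steps of the algorithm.

### 2.1. Costs, sections and standard strips

Add a type 0 of size $(1,1)$ and profit 0, and cut all waste into copies of it. Every pattern then covers its sheet completely.

**Definition 1** (*Cost*). The cost of type $i$ is $c_i=Pl_iw_i-Dp_i$. The least total cost of a pattern on $(x,y)$ is
$$C(x,y)=Pxy-Dz(x,y),$$
with $C=0$ if $xy=0$. A cut of $(x,y)$ is *optimal* if the values of $C$ on its two parts add up to $C(x,y)$.

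The function $C$ is subadditive in each argument. Every nonempty rectangle either has an optimal cut or is an item $i$ with $C(l_i,w_i)=c_i$. The costs satisfy
$$c_i\in\mathbf Z_+\ \text{ for all } i,\qquad c_1=0,\qquad c_0\le P. \tag{2}$$
Theorems 1 and 4 use no other property of the costs.

**Definition 2** (*Section*). A *section* for the width $y$ is a vector $n\in\mathbf Z_+^{m+1}$ with $\sum_i n_iw_i=y$. Its *rate* is $\sum_i n_ic_i/l_i$, and its *period* is $\operatorname{lcm}\{l_i:n_i>0\}$. The least rate is denoted by $\beta(y)$, and a section attaining it is *optimal*. Interchanging lengths and widths defines the sections for a length $x$ and their least rate $\alpha(x)$.

If $x$ is a multiple of the period of $n$, we can fill $(x,y)$ with $n_i$ rows of type $i$ for each $i$. The cost is $x$ times the rate of $n$.

**Theorem 1.** *The following statements and their transposes hold.*

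(a) *$\beta$ is subadditive, and $C(x,y)\ge x\beta(y)$.*

(b) *Either $\beta(y)=0$ or $1/\Delta\le\beta(y)\le\Delta P$.*

(c) *Every $y$ has an optimal section in which the items not of type 1 have total width less than $\Delta^2$. Moreover, $\beta(y+b)=\beta(y)$ for $y\ge\Delta^2$.*

(d) *For every optimal section there is an optimal section for the same width that uses a subset of its types and has period at most $Q/\Delta$.*

**Proof.** (a) The sum of sections for $y_1$ and $y_2$ is a section for $y_1+y_2$. In a pattern on $(x,y)$, each of the $x$ unit columns crosses a section for $y$. An item of type $i$ is crossed by $l_i$ columns, so the rates of these sections add up to the cost of the pattern.

(b) A positive rate contains a term $c_i/l_i\ge1/\Delta$. For the upper bound, use $\lfloor y/b\rfloor$ items of type 1 and fewer than $b$ items of type 0.

(c) Take an optimal section with as few items of types other than 1 as possible. Among any $b$ such items, some nonempty subset has total width divisible by $b$ and could be replaced by items of type 1. There are therefore fewer than $b$ of them, and their total width is less than $\Delta^2$.

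For $y\ge\Delta^2$, such a section for $y+b$ contains an item of type 1. Removing it gives $\beta(y)\le\beta(y+b)$. The reverse inequality follows by adding an item of type 1.

(d) We use the exchange argument of Eisenbrand and Shmonin (2006). Among the optimal sections that use only the given types, let $n$ be lexicographically smallest, and suppose that it uses $s$ types. If $s\ge2\log_2(2\Delta)$, then
$$2^s\ge 2\Delta\cdot2^{s/2}>(s+1)\Delta\ge s\Delta+1.$$
Two different subsets of these types then have the same total width. Let $e$ be the difference of their incidence vectors. Both $n+e$ and $n-e$ are sections, and their rates average to $\beta(y)$, so both are optimal. One of them is lexicographically smaller than $n$, a contradiction.

Hence $s<2\log_2(2\Delta)$. Since type 0 has length 1, the period is at most $\Delta^{\min\{m,s\}}\le Q/\Delta$. □

**Definition 3** (*Standard strip*). For $1\le y<\Delta^2+b$, let $q(y)$ be the least positive multiple $q$ of $a$ with $C(q,y)=q\beta(y)$. For larger $y$, put $q(y)=q(y-b)$. Define $q'(x)$, a multiple of $b$, by transposition. A rectangle $(x,y)$ is a *standard strip* if $q(y)\mid x$ or $q'(x)\mid y$.

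By Theorem 1(d), these numbers exist and are at most $Q$. For $y\ge\Delta^2$, both $\beta(y)$ and $q(y)$ depend only on $y\bmod b$. For $x\ge\Delta^2$, both $\alpha(x)$ and $q'(x)$ depend only on $x\bmod a$. Since a complete row or column of type 1 costs nothing, we have
$$C(x,y)=x\beta(y)\ \text{ if } q(y)\mid x,\qquad C(x,y)=y\alpha(x)\ \text{ if } q'(x)\mid y. \tag{3}$$

### 2.2. Periodic recursion

**Definition 4** (*Excess and threshold*). The *excess* of $(x,y)$ is
$$E(x,y)=C(x,y)-x\beta(y).$$
An integer $T\ge Q$ is a *threshold* if
$$\begin{aligned}
C(x+q(y),y)&=C(x,y)+q(y)\beta(y)&&\text{for all }x\ge T,\ y\ge1,\\
C(x,y+q'(x))&=C(x,y)+q'(x)\alpha(x)&&\text{for all }y\ge T,\ x\ge1.
\end{aligned} \tag{4}$$

The first line of (4) is equivalent to (1). The excess is nonnegative and subadditive in $x$, so (3) gives
$$E(x+q(y),y)\le E(x,y)\qquad\text{for all }x\ge0. \tag{5}$$
The first line of (4) says that equality holds in (5) from $T$ onwards. Also, $q(y)\beta(y)$ is an integer by (3), so
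$$E(x,y)=0\quad\text{or}\quad E(x,y)\ge1/Q. \tag{6}$$

**Theorem 2.** *Let $T$ be a threshold, and let $\lambda$ and $\mu$ be the least common multiples of all item lengths and all item widths, respectively. For $x,y\ge T$,*
$$Dz(x,y)=Pxy-x\beta(y)-y\alpha(x)-\gamma(x,y),$$
*where $\alpha(x)$ depends only on $x\bmod a$, $\beta(y)$ only on $y\bmod b$, and $\gamma(x,y)$ only on $(x\bmod\lambda,\ y\bmod\mu)$.*

**Proof.** Define $\gamma(x,y)=E(x,y)-y\alpha(x)$. Every period divides $\lambda$, so $E(\lambda,y)=0$ and $E(x+j\lambda,y)$ is nonincreasing in $j$. By (4), its values at $j=0$ and $j=q(y)$ agree. Hence $E(x+\lambda,y)=E(x,y)$, and $\gamma(x+\lambda,y)=\gamma(x,y)$. The argument for $\mu$ is symmetric. □

### 2.3. Main steps of the algorithm

Let $T$ be a threshold. Steps 1 and 2 do not involve the sheet.

**Step 1.** Compute $C(x,y)$ for $1\le x,y\le T+Q$ by the Gilmore–Gomory recursion. That is, take the minimum over all cuts of $(x,y)$ and all items of size $(x,y)$.

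**Step 2.** For $y<\Delta^2+b$, read $\beta(y)=\min_{1\le x\le Q}C(x,y)/x$ and $q(y)$ from the table. Obtain $\alpha$ and $q'$ in the same way. Values at larger arguments follow by periodicity.

**Step 3.** Given $(L,W)$, put $x=L$ if $L\le T$, and $x=T+((L-T)\bmod q(W))$ otherwise. Then put $y=W$ if $W\le T$, and $y=T+((W-T)\bmod q'(x))$ otherwise.

**Step 4.** Return $z(L,W)=(PLW-C(L,W))/D$, where
$$C(L,W)=C(x,y)+(L-x)\beta(W)+(W-y)\alpha(x).$$

**Theorem 3.** *If $T$ is a threshold, the algorithm is exact. Steps 1 and 2 take $O(T^3)$ arithmetic operations, and Steps 3 and 4 take $O(1)$.*

**Proof.** Step 2 is correct by Theorem 1(a) and (3). The first line of (4) reduces $(L,W)$ to $(x,W)$, and the second reduces $(x,W)$ to $(x,y)$. The table has $O(T^2)$ entries, each with $O(T)$ cuts. □

An optimal pattern consists of the table pattern for $(x,y)$ and the standard strips $(L-x,W)$ and $(x,W-y)$, when these are nonempty. Each strip consists of copies of one table pattern and a block of type 1.

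## 3. Worst case analysis

We first bound the cost from below (Section 3.1). This limits the depth of a suitable optimal pattern (Section 3.2) and the number of its parts that prevent it from being shortened. Together these limits give a threshold (Section 3.3). Section 3.4 applies the lower bound to DPH.

### 3.1. A lower bound on the cost

Both $x\beta(y)$ and $y\alpha(x)$ are lower bounds on $C(x,y)$. They cannot simply be added, because an item may contribute to both. The next theorem bounds this double counting. Put
$$u(y)=y-\Delta^2\beta(y)$$
and
$$\Phi(x,y)=\max\{x\beta(y),\ \ y\alpha(x),\ \ x\beta(y)+y\alpha(x)-\Delta^2\alpha(x)\beta(y)\}.$$

**Theorem 4.** *The function $\Phi$ is subadditive in each argument, and $C\ge\Phi$. In particular,*
$$E(x,y)\ge\alpha(x)u(y). \tag{7}$$

**Proof.** For fixed $y$, $\Phi$ is the maximum of
$$y\alpha(x)\qquad\text{and}\qquad x\beta(y)+\alpha(x)\max\{0,u(y)\}.$$
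Both are subadditive in $x$, and so is their maximum. Subadditivity in $y$ follows by symmetry.

Now let $(x,y)=(l_i,w_i)$. The first two terms in the definition of $\Phi$ are at most $c_i$, by Theorem 1(a). If $\beta(y)=0$, the third term equals the second. Otherwise $\Delta^2\beta(y)\ge\Delta\ge y$, and the third term is at most the first. Hence $\Phi(l_i,w_i)\le c_i$.

Applying subadditivity to each cut of an optimal pattern gives $\Phi\le C$. □

**Definition 5** (*Admissible size*). An integer $R\ge\Delta^2$ is *admissible* if it has the following property. Suppose that the cuts of a pattern on $(x,y)$ produce a sub-rectangle $(x',y')$ with
$$x',y'\ge R,\qquad x'\equiv x\pmod a,\qquad y'\equiv y\pmod b.$$
Then the items outside this sub-rectangle cost at least
$$(x-x')\beta(y)+(y-y')\alpha(x). \tag{8}$$

**Theorem 5.** *The number $\Delta^3P$ is admissible. There is also an admissible number $R_0(\Delta)$ that is computable from $\Delta$ alone.*

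**Proof.** By Theorem 4, the outside items cost at least $\Phi(x,y)-\Phi(x',y')$. If $x',y'\ge\Delta^3P$, Theorem 1(b) shows that the third term attains the maximum in both values of $\Phi$. Since $\alpha(x')=\alpha(x)$ and $\beta(y')=\beta(y)$, the difference equals (8).

For the second statement, fix an optimal section for each width below $\Delta^2+b$ and each length below $\Delta^2+a$. Consider the real cost vectors $c'\ge0$ with $c'_1=0$ for which all these sections are optimal. They form a rational polyhedral cone that contains $c$. The proof of Theorem 1(c) applies to all these vectors, so every $\alpha(x)$ and $\beta(y)$ is a linear function of the costs on this cone.

The cone is generated by finitely many integer vectors. Each generator $c'$ satisfies (2) with $\max\{1,c'_0\}$ in place of $P$, so $\Delta^3\max\{1,c'_0\}$ is admissible for it. For a fixed pattern, the inequality in Definition 5 is linear on the cone. The largest of these numbers is therefore admissible for $c$.

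For given $\Delta$ there are finitely many choices of item sizes, of type 1 and of sections. Let $R_0(\Delta)$ be the maximum over these choices. □

### 3.2. Depth of an optimal pattern

**Definition 6** (*Decomposition tree*). A *decomposition tree* of $(x,y)$ is a binary tree of nonempty rectangles with root $(x,y)$. Each internal node is divided into its children by an optimal cut. Each leaf is either a standard strip or an item $i$ with $C(l_i,w_i)=c_i$.

The cuts of any optimal pattern give such a tree.

**Theorem 6.** *If $R$ is admissible, every nonempty rectangle has a decomposition tree in which each path from the root to a leaf has at most $H=12R^2Q^2$ nodes.*

**Proof.** Take a decomposition tree with the fewest cuts. Put two lengths in the same class if they are equal, or if both are at least $R$ and they are congruent modulo $a$. Classify widths in the same way modulo $b$. The *state* of $(x,y)$ consists of the class of $x$, the class of $y$, and the residues $x\bmod q(y)$ and $y\bmod q'(x)$. There are at most $4R^2Q^2$ states.

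Suppose that a node $(x,y)$ and a descendant $(x',y')$ have the same state. Then $\alpha$, $\beta$, $q$ and $q'$ take the same values at both nodes. The rectangles $(x-x',y')$ and $(x,y-y')$ are therefore empty or standard, and by (3) their costs add up to (8). By subadditivity,
$$C(x,y)\le C(x,y')+C(x,y-y')\le C(x',y')+C(x-x',y')+C(x,y-y'). \tag{9}$$

Complete the tree to an optimal pattern. The part of $(x,y)$ outside $(x',y')$ costs $C(x,y)-C(x',y')$. We claim that this is at least (8).

*Case 1: $y=y'$.* The outside part consists of rectangles of width $y$ and total length $x-x'$, and Theorem 1(a) applies.

*Case 2: $x=x'$.* This is symmetric to Case 1.

*Case 3: $x\ne x'$ and $y\ne y'$.* Equality of the classes gives $x',y'\ge R$, and Definition 5 applies.

Equality thus holds throughout (9). We can therefore pass from $(x,y)$ to $(x',y')$ by at most two optimal cuts, each of which removes a standard strip. By minimality of the tree, the two nodes are at distance at most 2. Each state occurs at most three times on a path. □

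### 3.3. A bound on the threshold

**Definition 7** (*Reduced length*). The *reduced length* $r(x,y)$ is the least $x'\ge0$ such that $x'\equiv x\pmod{q(y)}$ and $E(x',y)\le E(x,y)$.

Clearly $r(x,y)\le x$. By (5), all lengths between $r(x,y)$ and $x$ that are congruent to $x$ modulo $q(y)$ have the same excess. Our aim is a uniform bound on $r$.

For an optimal vertical cut $x=x_1+x_2$ we have
$$E(x,y)=E(x_1,y)+E(x_2,y). \tag{10}$$
For an optimal horizontal cut $y=y_1+y_2$ we have
$$E(x,y)=E(x,y_1)+E(x,y_2)+x\delta,\qquad \delta=\beta(y_1)+\beta(y_2)-\beta(y)\ge0. \tag{11}$$

**Theorem 7.**

(a) *At an optimal vertical cut, $r(x,y)\le r(x_1,y)+r(x_2,y)$.*

(b) *At an optimal horizontal cut, $r(x,y)\le\max\{r(x,y_1),r(x,y_2)\}+Q^3$.*

(c) *If $E(x,y)=0$, then $r(x,y)\le Q^2$.*

(d) *If $(x,y)$ is an item or a standard strip, then $r(x,y)\le Q^2$.*

**Proof.** (a) The sum of the two reduced lengths is congruent to $x$ modulo $q(y)$. Its excess is at most $E(x,y)$, by subadditivity and (10).

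(b) Let $x'$ be the least integer that is at least both reduced lengths and is congruent to $x$ modulo $q(y)q(y_1)q(y_2)$. Then $x'\le x$, and (5) gives $E(x',y_j)\le E(x,y_j)$ for $j=1,2$. Hence
$$E(x',y)\le E(x',y_1)+E(x',y_2)+x'\delta\le E(x,y).$$
Thus $r(x,y)\le x'$, which gives the bound.

(c) Let $d$ be a prime power that does not divide $x$. We claim that some optimal section for $y$ uses no type whose length is divisible by $d$. The proof is by induction on an optimal pattern.

*Case 1: The pattern is a single item.* Since $E(x,y)=0$, this item alone is an optimal section. Its length is $x$.

*Case 2: The first cut is vertical.* Both parts have zero excess by (10), and at least one has a length not divisible by $d$. Use the section obtained for that part.

*Case 3: The first cut is horizontal.* By (11), both parts have zero excess and $\delta=0$. The sum of the sections obtained for the two parts is therefore optimal for $y$.

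This proves the claim. Let $\Pi$ be the set of periods of optimal sections for $y$ that are at most $Q$. By the claim and Theorem 1(d), every prime power that fails to divide $x$ also fails to divide some member of $\Pi$. Hence $\gcd\Pi$ divides $x$.

The residue of $x$ thus lies in the subgroup generated by $\Pi$ modulo $q(y)$. A shortest representation of this residue as a sum of members of $\Pi$ has distinct partial sums modulo $q(y)$, so it has fewer than $q(y)$ terms. This sum is less than $Q^2$. It has zero excess because each of its terms does.

(d) We may assume $x>Q^2$, which excludes items. If $q(y)\mid x$, apply (c). Otherwise $q'(x)\mid y$, so $b\mid y$ and $\beta(y)=0$.

Take $x'\equiv x\pmod{q(y)}$ with $\Delta^2\le x'<\Delta^2+q(y)\le Q^2$. Since $a\mid q(y)$, we have $q'(x')=q'(x)$ and $\alpha(x')=\alpha(x)$. By (3), $E(x',y)=y\alpha(x)=E(x,y)$. □

Repeated use of Theorem 7(a) may double the bound at every level of a tree. To avoid this, we count the parts of positive excess that lie side by side.

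**Definition 8** (*Defect count*). For a node $v$ of a decomposition tree, put $\nu(v)=0$ if $E(v)=0$. If $E(v)>0$, put
$$\nu(v)=\begin{cases}1&\text{at a leaf},\\ \nu(v_1)+\nu(v_2)&\text{at a vertical cut},\\ \max\{1,\nu(v_1),\nu(v_2)\}&\text{at a horizontal cut},\end{cases}$$
where $v_1$ and $v_2$ are the children of $v$.

Induction using (6), (10) and (11) shows that $\nu(v)\ge1$ whenever $E(v)>0$, and that every node $v=(x,y)$ satisfies
$$\nu(v)\le x,\qquad \nu(v)\le QE(v). \tag{12}$$
The excess can grow linearly with $y$, so (12) is not yet a uniform bound.

**Theorem 8.** *Every node $v$ of a decomposition tree satisfies $\nu(v)\le4P^2Q^3$.*

**Proof.** We first prove, by induction from the leaves, that every node $v=(x,y)$ satisfies
$$E(x,y)\ge\alpha(x)(u(y)-1)+\nu(v)/Q. \tag{13}$$

*Case 1: $\alpha(x)=0$ or $u(y)\le1$.* Then (13) follows from (12).

*Case 2: $\nu(v)\le Q\alpha(x)$.* Then (13) follows from (7).

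*Case 3: Neither case applies.* Then $u(y)>1$ and
$$x\ge\nu(v)>Q\alpha(x)\ge\Delta^2\alpha(x)\ge\Delta.$$
In particular $\nu(v)\ge2$, so $v$ is an internal node.

*Case 3.1: The cut is vertical.* Add (13) for the two children. Then use (10), the subadditivity of $\alpha$, and $u(y)>1$.

*Case 3.2: The cut is horizontal.* Since $\nu(v)\ge2$, we may assume $\nu(v)=\nu(v_1)$. Apply (13) to $v_1$ and (7) to $v_2$. As $u(y_1)+u(y_2)=u(y)-\Delta^2\delta$, equation (11) gives
$$E(x,y)\ge\alpha(x)(u(y)-1)+\nu(v)/Q+\delta\,(x-\Delta^2\alpha(x)).$$
The last term is nonnegative. This proves (13).

We now bound the excess from above. By (12), we may assume $x\ge\Delta^2$. Take $x'\equiv x\pmod{q(y)}$ with $\Delta^2\le x'<\Delta^2+q(y)\le2Q$. Then $x'\le x$ and $\alpha(x')=\alpha(x)$.

Fill $(x',y)$ with a standard strip of width $y-(y\bmod q'(x'))$ and fewer than $2Q^2$ unit squares. By (3) and (5),
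$$E(x,y)\le E(x',y)\le C(x',y)\le y\alpha(x)+2PQ^2.$$
When this is combined with (13), the terms $y\alpha(x)$ cancel. By Theorem 1(b),
$$\nu(v)/Q\le\alpha(x)(\Delta^2\beta(y)+1)+2PQ^2\le\Delta^4P^2+\Delta P+2PQ^2\le4P^2Q^2.\qquad\square$$

**Theorem 9** (*Periodicity*). *The number $T=48P^4Q^{11}$ is a threshold. There is also a threshold that is computable from $\Delta$ alone.*

**Proof.** Given a rectangle, take the tree of Theorem 6. Let $h(v)$ be the number of nodes on a longest downward path from $v$. We claim that
$$r(v)\le Q^3h(v)\max\{1,\nu(v)\}.$$
For leaves and for nodes of zero excess, this follows from Theorem 7(c) and (d). At any other node $\nu(v)\ge1$, and we use induction:

- At a horizontal cut, Theorem 7(b) gives $r(v)\le Q^3(h(v)-1)\nu(v)+Q^3$.
- At a vertical cut with two children of positive excess, Theorem 7(a) gives $r(v)\le Q^3(h(v)-1)\nu(v)$.
- At a vertical cut with a child of zero excess, Theorem 7(a) and (c) give $r(v)\le Q^3(h(v)-1)\nu(v)+Q^2$.

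This proves the claim. With $R=\Delta^3P$, Theorems 5, 6 and 8 give
$$r(x,y)\le Q^3\cdot12\Delta^6P^2Q^2\cdot4P^2Q^3\le48P^4Q^{11}=T$$
for every rectangle.

If $x\ge T$, then $r(x+q(y),y)\le x$, and so $E(x+q(y),y)=E(x,y)$. This is the first line of (4). The second follows by transposition.

For the last statement, use $R=R_0(\Delta)$ in Theorem 6. Theorem 7 gives $r(v)\le2^{h(v)}Q^3$ by induction, so every integer at least $2^HQ^3$ is a threshold. Both $H$ and $Q$ are now bounded by computable functions of $\Delta$. □

Theorems 3 and 9 give the running times stated in Section 1.2.

### 3.4. Error of DPH

A *twice guillotine cut* separates a strip whose thickness equals the corresponding side of an item, and then cuts that item from the strip. DPH finds the best pattern obtainable by repeating this operation on the remaining rectangles (Song et al., 2010). Let $\bar z(L,W)$ be its profit.

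**Theorem 10.** *For every sheet,*
$$z(L,W)-\bar z(L,W)\le2\Delta^4P^2/D.$$
*If $L,W\ge\Delta$, then $\bar z/z\ge1-8\Delta^4P/(LW)$.*

**Proof.** Take optimal sections for $W$ and for $L$ as in Theorem 1(c).

For each item of type $i\ne1$ in the section for $W$, reserve a row $(L,w_i)$ and put $\lfloor L/l_i\rfloor$ copies of type $i$ in it. Including waste, this row costs at most $Lc_i/l_i+\Delta w_iP$. These rows together cost at most $L\beta(W)+\Delta^3P$.

The remaining width is a multiple of $b$. Fill the remaining rectangle with columns in the same way, following the whole section for $L$. Columns of type 1 cost nothing, and the others together cost at most $W\alpha(L)+\Delta^3P$.

After omitting the rows and columns that contain only waste, all these items can be released by twice guillotine cuts. By Theorems 4 and 1(b), the cost of the pattern exceeds $C(L,W)$ by at most
$$\Delta^2\alpha(L)\beta(W)+2\Delta^3P\le2\Delta^4P^2.$$
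Dividing by $D$ gives the first statement. The second follows from $z\ge\lfloor L/a\rfloor\lfloor W/b\rfloor p_1\ge PLW/(4D)$. □

## 4. Lower bounds

All instances in this section are unweighted, so $C$ is the least wasted area. Section 4.1 constructs item sets with long periods. Section 4.2 uses them to bound the running time of any exact algorithm.

### 4.1. Instances with long periods

The construction uses two familiar devices, binary weights and the convexity argument of Behrend (1946). For $0\le t<s$, put
$$\sigma_{s,t}=s2^s+2^t,\qquad S_s=\sum_{t=0}^{s-1}\sigma_{s,t}=s^22^s+2^s-1.$$
For nonnegative integers $n_t$,
$$\sum_t n_t\sigma_{s,t}=S_s\quad\Longrightarrow\quad n_0=\dots=n_{s-1}=1. \tag{14}$$
Indeed, fewer than $s$ terms give too small a sum, and more than $s$ give too large a sum. Thus $2^s-1$ is a sum of exactly $s$ powers of two. These are distinct, since otherwise merging equal powers would give a binary expansion with fewer than $s$ ones.

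**Theorem 11.** *Let $s\ge2$, and let $l_{j,t}\le2^s$ be positive integers for $1\le j\le g$ and $0\le t<s$. Put $\Lambda_j=\operatorname{lcm}_t\,l_{j,t}$. One can construct in polynomial time an unweighted item set with $\Delta\le g^32^{O(s)}$, and a width $W$, such that $C(x,W)=0$ if and only if $x$ is a nonnegative integer combination of $\Lambda_1,\dots,\Lambda_g$.*

**Proof.** Put $\theta(j)=j+sgj^2$, $M=8s^3g^3$ and $W=MS_s$. Type $(j,t)$ has length $l_{j,t}$ and width $M\sigma_{s,t}+\varepsilon_{j,t}$, where
$$\varepsilon_{j,0}=-(s-1)\theta(j),\qquad \varepsilon_{j,t}=\theta(j)\quad(t\ge1).$$
For each $j$, the $s$ widths add up to $W$. Hence $(\Lambda_j,W)$ can be filled with $s$ rows and no waste. This proves sufficiency.

Conversely, consider a unit column of a pattern without waste. Every item width exceeds $Ms2^{s-1}$, and $W\le2Ms^22^s$, so the column crosses fewer than $4s$ items. Since $|\varepsilon_{j,t}|<M/(4s)$, the terms $\varepsilon$ of these items have a sum of absolute value less than $M$. This sum is divisible by $M$, so it is zero.

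By (14), the column crosses exactly one item $(j_t,t)$ for each $t$. We then have
$$\sum_{t\ge1}(j_t-j_0)+sg\sum_{t\ge1}(j_t^2-j_0^2)=0.$$
The first sum has absolute value less than $sg$, so both sums vanish. Hence $\sum_t(j_t-j_0)^2=0$, and all items in the column have the same index $j$.

Let $x_j$ be the number of columns with index $j$. Each of them crosses one copy of type $(j,t)$, and each such copy is crossed by $l_{j,t}$ of them. Therefore $\Lambda_j\mid x_j$, and $x=\sum_jx_j$. □

**Theorem 12.** *There are unweighted item sets with arbitrarily large $\Delta$, and widths $W$, with the following property. If $q\ge1$ and*
$$z(x+q,W)=z(x,W)+z(q,W)\qquad\text{for all }x\ge T,$$
*then both $q$ and $T$ are $\Delta^{\Omega(\log\Delta)}$.*

**Proof.** For large $s$, apply Theorem 11 with $g=2$ and with $2s$ distinct primes from $(2^{s-1},2^s]$ as lengths. Then $\log\Delta=\Theta(s)$, and $\Lambda_1,\Lambda_2\ge2^{s(s-1)}$ are coprime. The largest length with unavoidable waste is the Frobenius number $f=\Lambda_1\Lambda_2-\Lambda_1-\Lambda_2$.

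The assumed identity also holds for $C$. It fails at $x=f$, because $C(f+q,W)=0<C(f,W)$. Hence $T>f$. For large $x$ the identity gives $C(q,W)=0$, so $q\ge\min\{\Lambda_1,\Lambda_2\}$. □

### 4.2. Running time of exact algorithms

The Exponential Time Hypothesis (ETH) asserts that, for some $\epsilon>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\epsilon n})$. By the sparsification lemma, it excludes time $2^{o(n)}$ even when $n$ counts both variables and clauses (Impagliazzo et al., 2001).

**Theorem 13.** *Assume the ETH. No algorithm decides whether an unweighted instance can be cut without waste in time $\Delta^{o(\log\Delta)}$ times a polynomial in the binary input length.*

**Proof.** Start from a formula with at most three literals per clause. Replacing each variable by copies linked in a cycle of implications increases the size linearly and leaves at most three occurrences of each variable.

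Form an exact cover instance whose elements are the variables, the clauses and the literal occurrences. It has two kinds of sets:

- For each variable and truth value, take the variable together with the occurrences made false by that value.
- For each clause and each nonempty set of its occurrences, take the clause together with those occurrences.

An exact cover exists precisely when the formula is satisfiable. The number $n$ of elements is linear in the size of the formula. There are $g=O(n)$ sets, each of size at most 4.

Let $k=\lceil\log_2n\rceil$. After adding fewer than $k$ new elements with their singleton sets, divide the elements into blocks of size $k$. Element $e$ lies in block $B(e)$ at position $t(e)\in\{0,\dots,k-1\}$. Give the blocks distinct primes $\pi_B>S_k$ of size $n^{O(1)}$. Their product $N$ is $2^{O(n)}$, since there are $O(n/\log n)$ blocks. For each element $e$ and set $A$, put
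$$v_e=\sigma_{k,t(e)}\frac{N}{\pi_{B(e)}},\qquad \Lambda_A=\sum_{e\in A}v_e,\qquad L=\sum_ev_e.$$

An exact cover writes $L$ as a sum of numbers $\Lambda_A$. Conversely, suppose that $L=\sum_An_A\Lambda_A$ with nonnegative integers $n_A$. Put
$$\kappa_e=\sum_{A\ni e}n_A,\qquad U_B=\sum_{e\in B}\kappa_e\sigma_{k,t(e)}.$$
Then
$$\sum_B(U_B-S_k)\frac N{\pi_B}=0.$$
Reducing modulo $\pi_B$ gives $U_B\equiv S_k\pmod{\pi_B}$. As $U_B\ge0$ and $S_k<\pi_B$, we get $U_B\ge S_k$. The displayed equation now forces $U_B=S_k$ in every block. By (14), $\kappa_e=1$ for all $e$, so the sets with $n_A>0$ form an exact cover.

It remains to express each $\Lambda_A$ as a least common multiple of small numbers. The set $A$ meets at most four blocks. Hence $\Lambda_A$ is the product of the primes of all other blocks and an integer of size $n^{O(1)}$. Every prime power dividing $\Lambda_A$ is therefore $n^{O(1)}$, and $\Lambda_A$ can be factored in polynomial time.

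Let $s=\lceil c\sqrt n\,\rceil$ for a sufficiently large constant $c$. For large $n$, each of these prime powers is at most $2^{s/2}$. Group the maximal prime powers of $\Lambda_A$ greedily, closing a group as soon as its product exceeds $2^{s/2}$. The products are pairwise coprime and at most $2^s$. Their number is at most $1+2(\log_2\Lambda_A)/s\le s$. Pad with ones to obtain exactly $s$ lengths.

Theorem 11 now gives, in polynomial time, an instance with $\log\Delta=O(\sqrt n)$ that can be cut without waste precisely when the formula is satisfiable. The assumed algorithm would solve it in time $2^{o(n)}$, contrary to the ETH. □

## 5. Conclusion

The two-dimensional guillotine knapsack function is eventually periodic in each direction, with a threshold that depends only on the items. However large the sheet, some optimal pattern consists of a bounded corner and at most two standard strips. This gives an exact algorithm whose operation count does not depend on the sheet. For unweighted instances the count is $\Delta^{O(\log\Delta)}$, and under the ETH the order of the exponent cannot be improved.

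Two questions remain open. For weighted instances our explicit bound is polynomial in $P$, and the bound that avoids $P$ is far larger in $\Delta$. We do not know whether time $\Delta^{O(\log\Delta)}$ times a polynomial in the binary input length suffices. We also do not know whether Theorem 9 extends to guillotine cutting in three dimensions.
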